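\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Convergence Rate to Conditional Independence\\ in LQG Games with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a one-dimensional $N$-player Linear-Quadratic-Gaussian game, the equilibrium states are correlated by their coupling and by a Brownian common noise. We ask whether some common noise alone could produce their joint law. For $N\ge4$, the states at a positive time are conditionally i.i.d.\ if and only if the initial law is Gaussian. For any other initial law with more than four moments, and for $6\le n\le N$, the Hellinger distance from the law of $n$ players to the conditionally i.i.d.\ laws is of exact order $n/N^2$. Without common noise the order is $n/N$. At a fixed time and as $n\to\infty$, the leading constant is an explicit multiple of the gap in the Cram\'er--Rao inequality for the mean field equilibrium measure. The upper bound $n/N^2$ extends to a class of nonlinear diffusions whose interaction acts along the common noise.
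\end{abstract}

\section{Introduction}

Mean Field Game (MFG) theory, initiated in \cite{LL07,HMC06}, replaces the players of a large symmetric game by copies of one generic player. When there is a common noise, these copies are conditionally independent and identically distributed (i.i.d.). We refer to \cite{CD18} for the general theory and to \cite{CDLL19} for the convergence problem.

Jian, Song and Ye \cite{JSY23} obtained Wasserstein convergence rates for a Linear-Quadratic-Gaussian (LQG) game with Brownian common noise. They distinguish two sources of correlation, the mean field coupling and the common noise. Their proof treats the equilibrium as a perturbation of a \emph{sequence with a common noise}, meaning an i.i.d.\ sequence plus one independent random shift, since the equilibrium is not itself given in this form.

However, a random vector has many representations. The coupling might be absorbed into a different common noise, which could affect the shape of the population as well as its location. This leads to three questions about the joint law of $n\le N$ players.
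\begin{itemize}
\item[(Q1)] When is this law exactly that of a conditionally i.i.d.\ sequence?
\item[(Q2)] If it is not, how far is it from the set of \emph{all} conditionally i.i.d.\ laws? In particular, does the distance vanish for the whole population, $n=N$?
\item[(Q3)] Which feature of the LQG structure is responsible for the answer?
\end{itemize}
In statistical terms, (Q2) asks whether an observer of the states can tell interaction from unobserved common shocks. This is a quantitative relative of the identification problem of Manski \cite{Man93}.

For an arbitrary exchangeable vector, Diaconis and Freedman \cite{DF80} bound the total variation version of the distance in (Q2) by $n(n-1)/N$. For mean field diffusions without common noise, Lacker \cite{Lac23} proved that the relative entropy with respect to the limiting product law is $O(n^2/N^2)$, and that this is optimal. This gives the rate $n/N$ in Hellinger distance. Arnese and Lacker \cite{AL26} extend the estimate to non-pairwise interactions and apply it to games. Entropy estimates with common noise are given in \cite{Nik24}. The bounds $n^2/N$ and $n/N$ give no information when $n$ is comparable to $N$. For mean field Gibbs measures, the analogue of (Q1) is studied by Liggett, Steif and T\'oth \cite{LST07}, and approximation by explicit mixtures of product laws in \cite{JKL24}. We are not aware of earlier work on (Q1), or on the exact order in (Q2), for games or diffusions with common noise.

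We answer the three questions for the equilibrium of \cite{JSY23}, under the moment assumption of that paper. Firstly, four or more players are conditionally i.i.d.\ at a positive time exactly when the initial law is Gaussian. Secondly, for a non-Gaussian initial law and a common noise of intensity $\nu\in[0,1]$, the Hellinger distance in (Q2) at a fixed positive time is of exact order
$$\frac{n}{N(1+N\nu^2)},\qquad 6\le n\le N,$$
and we find the leading constant when $n\to\infty$ and $N\nu^2\to\infty$. Thus the rate $n/N$ cannot be improved by any mixture when $\nu=0$, while a common noise of fixed intensity improves it by a factor $N$. For $\nu=1$, the whole population is at distance of order $1/N$ from a conditionally i.i.d.\ one. The MFG does not achieve this rate: every sequence with a common noise in the sense of \cite{JSY23} stays at distance at least $cN^{-1/2}$.

Thirdly, the gain occurs because the coupling moves the players in a direction in which the common noise also moves them. We prove the bound $Cn/N^2$ for a class of nonlinear diffusions with this property. Conversely, for a Lipschitz pair interaction on the line with additive common noise and a fully supported initial law, the $N$ trajectories are asymptotically conditionally i.i.d.\ only if the interaction is affine.

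For the upper bounds, we take the common noise plus the mean field term as a new common noise. Such changes of measure are familiar in LQG games; see \cite{DV21}. The point here is that the resulting density is a product over the players, up to an error of order $n/N^2$. For the lower bounds, we use the classical fact that the same statistic, evaluated on two disjoint blocks of a conditionally i.i.d.\ sequence, gives nonnegatively correlated values. We violate this property by combining the shape of a block with its location.

Section \ref{s:setup} gives the setup and the results. Section \ref{s:main} derives the main theorem from two propositions, which are proved in Sections \ref{s:upper} and \ref{s:lower}. Section \ref{s:nonlinear} treats nonlinear interactions, and Section \ref{s:remark} contains further remarks. Two elementary lemmas are in the Appendix.

\section{Problem setup and main results}\label{s:setup}

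\subsection{The $N$-player game and the Mean Field Game}

Fix $T,k>0$ and $\nu\in[0,1]$. Let $W_1,\dots,W_N,\tilde W$ be independent standard Brownian motions. Player $i$ controls $dX_{it}=\alpha_{it}\,dt+dW_{it}+\nu\,d\tilde W_t$ and minimizes
$$\E\int_0^T\Big(\frac12\alpha_{it}^2+\frac kN\sum_{j=1}^N(X_{it}-X_{jt})^2\Big)dt .$$

\begin{assumption}\label{a:1}
The initial states $\xi_1,\dots,\xi_N$ are i.i.d.\ with law $m_0$, independent of the Brownian motions, and $\E|\xi_1|^q<\infty$ for some $q>4$.
\end{assumption}

We study the closed-loop Nash equilibrium of \cite[Proposition 2]{JSY23}, whose path is
\begin{equation}\label{eq:nash}
d\hat X^{(N)}_{it}=-2\hat a^N(t)\Big(\hat X^{(N)}_{it}-\frac1N\sum_{j=1}^N\hat X^{(N)}_{jt}\Big)dt+dW_{it}+\nu\,d\tilde W_t,\qquad \hat X^{(N)}_{i0}=\xi_i,
\end{equation}
where
$$(\hat a^N)'-2\,\frac{N+1}{N}(\hat a^N)^2+k=0,\qquad \hat a^N(T)=0 .$$
That paper takes $\nu=1$. Its value functions depend only on differences of states, so the same feedback is an equilibrium for every $\nu$. A closely related game is solved in \cite{CFS15}. We only use that $\hat a^N>0$ on $[0,T)$ and that $\hat a^N$ converges uniformly to
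$$a(t)=\sqrt{k/2}\,\tanh\big(\sqrt{2k}\,(T-t)\big).$$

The MFG equilibrium path \cite[Proposition 1]{JSY23} solves
$$d\hat X_t=-2a(t)(\hat X_t-\hat\mu_t)\,dt+dW_t+\nu\,d\tilde W_t,\qquad \hat\mu_t=\E\xi_1+\nu\tilde W_t .$$
For $t>0$, let $f_t$ be the density of $\hat X_t-\hat\mu_t$. It does not depend on $\nu$, and the equilibrium measure has density $f_t(\cdot-\hat\mu_t)$. Write $\Var(f_t)$ for its variance and $I(f_t)=\int (f_t')^2/f_t$ for its Fisher information.

\subsection{Two notions of common noise}

\begin{defi}
Let the state space be $\R$ or $C([0,T])$.
\begin{enumerate}
\item $\cM_n$ is the set of conditionally i.i.d.\ laws, that is, of mixtures $\int\mu^{\otimes n}\,\pi(d\mu)$, where $\pi$ is any probability distribution on laws $\mu$.
\item $\cS_n\subset\cM_n$ is the set of laws of $(Y_i+\beta)_{i\le n}$, where the $Y_i$ are i.i.d.\ and $\beta$ is independent of them.
\end{enumerate}
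\end{defi}

The class $\cS_n$ is that of \cite{JSY23}. It contains the law of $n$ copies of the MFG path that share $\tilde W$ and are otherwise independent. For finite measures we use the Hellinger distance
$$\HH(P,Q)=\Big(\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\Big)^{1/2},\qquad \HH(P,\cM_n)=\inf_{Q\in\cM_n}\HH(P,Q).$$
For probability measures, it dominates the total variation distance and is dominated by the square root of the relative entropy.

\subsection{Main results}

Let $P^{N,n}$ be the law of the first $n$ trajectories in \eqref{eq:nash}, and $P_t^{N,n}$ the law of their values at time $t$. These laws are not conditioned on $\tilde W$. Point masses count as Gaussian. The symbol $\asymp$ denotes two-sided bounds with positive constants depending only on $m_0,k,T,t$. Set
\begin{equation}\label{eq:Delta}
\Delta_t=\left(\frac{\cosh(\sqrt{2k}\,T)}{\cosh(\sqrt{2k}\,(T-t))}-1\right)^2\left(\Var(f_t)-\frac1{I(f_t)}\right).
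\end{equation}

\begin{theorem}\label{t:main}
Let Assumption \ref{a:1} hold and fix $t\in(0,T]$.
\begin{enumerate}
\item For $4\le n\le N$, the conditions $P^{N,n}_t\in\cM_n$ and $P^{N,n}_t\in\cS_n$ are both equivalent to $m_0$ being Gaussian.
\end{enumerate}
Suppose now that $m_0$ is not Gaussian. Then $\Delta_t>0$ and the following hold.
\begin{enumerate}
\setcounter{enumi}{1}
\item Uniformly in $6\le n\le N$ and $\nu\in[0,1]$,
$$\HH\big(P_t^{N,n},\cM_n\big)\asymp\frac{n}{N(1+N\nu^2)} .$$
\item Along any sequence with $n\le N$, $n\to\infty$ and $N\nu^2\to\infty$,
$$\HH\big(P_t^{N,n},\cM_n\big)=\left(\frac{\Delta_t}{2\sqrt2\,t}+o(1)\right)\frac{n}{N^2\nu^2}.$$
\item Let $\nu=1$, and let $P$ be either $P_t^{N,n}$ or the path law $P^{N,n}$. Uniformly in $6\le n\le N$,
$$\HH(P,\cM_n)\asymp\frac n{N^2},\qquad \HH(P,\cS_n)\asymp\frac{\sqrt n}{N}.$$
\end{enumerate}
\end{theorem}

The squared Hellinger distance is subadditive over independent samples. Hence, for $\nu=1$, there is a conditionally i.i.d.\ model that asymptotically cannot be distinguished from the game using $o(N^2)$ independent records of all $N$ trajectories.

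The next two theorems address (Q3). Consider first the system in $\R^d$
\begin{equation}\label{eq:general}
dX_{it}=b(X_{it})\,dt+\varsigma(X_{it})\,dW_{it}+\sum_{l\ge1}\Gamma_l(X_{it})\Big[\Theta_l\Big(\frac1N\sum_{j=1}^N\phi(X_{jt})\Big)dt+d\tilde W^l_t\Big],
\end{equation}
driven by independent Brownian motions. Space-dependent common noises of this type appear in \cite{CF16}. The class $\cM_n$ is defined on $C([0,T];\R^d)^n$ as before.

\begin{theorem}\label{t:general}
Let $b$, $\varsigma$ and $\Gamma=(\Gamma_l)$ be Lipschitz, the last in the Hilbert--Schmidt norm. Let $\phi$ be a bounded measurable map into a separable Hilbert space $\mathsf H$, and let $\Theta:\mathsf H\to\ell^2$ have a Lipschitz Fr\'echet derivative. For any weak solution of \eqref{eq:general} on $[0,T]$ with i.i.d.\ initial states,
$$\HH\big(\mathcal L(X_1,\dots,X_n),\cM_n\big)\le C\,\frac n{N^2},\qquad 1\le n\le N,$$
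where $C$ depends only on $T$, $\Theta$ and $\sup|\phi|$.
\end{theorem}

No ellipticity is assumed. For example, let $d=1$ and let $\Gamma_l$ be the $l$-th trigonometric basis function multiplied by $l^{-2}$. Every $2\pi$-periodic $K\in C^2$ can be written as $K(x-y)=\sum_l\Gamma_l(x)\phi_l(y)$ with $\phi$ bounded in $\ell^2$. So this one common noise absorbs all such pair interactions. Additive common noise behaves differently.

\begin{theorem}\label{t:rigid}
Let Assumption \ref{a:1} hold, let $m_0$ have support $\R$, and let $K:\R\to\R$ be Lipschitz. Let $P^N_K$ be the law on $C([0,T])^N$ of
$$dX_{it}=\frac1N\sum_{j=1}^NK(X_{it}-X_{jt})\,dt+dW_{it}+d\tilde W_t,\qquad X_{i0}=\xi_i .$$
If $K$ is affine, then $\HH(P_K^N,\cM_N)=O(1/N)$. Otherwise $\liminf_{N\to\infty}\HH(P^N_K,\cM_N)>0$.
\end{theorem}

\section{Proof of the main result with two propositions}\label{s:main}

Both propositions concern the law $P$ of an array
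\begin{equation}\label{eq:array}
X_i=Y_i+\frac1N\sum_{j=1}^ND_j+\tau G,\qquad 1\le i\le n .
\end{equation}
Here $n\le N$, $\tau>0$, the pairs $(Y_j,D_j)$ are i.i.d.\ with $\E D_1=0$, and $G$ is independent of them. In the \emph{scalar case} all variables are real and $G$ is standard normal. In the \emph{path case}, $Y_j\in C([0,T])$, $G$ is a Brownian motion, and $D_j$ lies in the Cameron--Martin space, with norm $|D|=(\int_0^T\dot D_s^2\,ds)^{1/2}$. We write $\|\cdot\|_p$ for the $L^p$ norm and put
$$\eps=\frac1{N\tau},\qquad \eta=n\eps^2=\frac{n}{N^2\tau^2}.$$

\begin{prop}\label{p:upper}
Suppose $\|D_1\|_q\le M$ with $q>4$. In both cases,
$$\HH(P,\cS_n)\le \tfrac12M\sqrt\eta,\qquad \HH(P,\cM_n)\le C(M,q)\,\eta .$$
In the scalar case, along any sequence of arrays with $M,q$ fixed, $n\to\infty$ and $\eta\to0$,
$$\HH(P,\cM_n)\le\left(\frac{\|\E[D_1|Y_1]\|_2^2}{2\sqrt2}+o(1)\right)\eta .$$
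\end{prop}

In the scalar case, call $u:\R^r\to\R$ a \emph{shape statistic} if it is bounded and measurable, is unchanged when the same number is added to all its arguments, and satisfies $\E u(Y_1,\dots,Y_r)=0$. Put
$$v(u)=\E\big[u(Y_1,\dots,Y_r)^2\big],\qquad \varrho(u)=\frac1{\sqrt r}\,\E\Big[u(Y_1,\dots,Y_r)\sum_{i=1}^rD_i\Big].$$

\begin{prop}\label{p:lower}
In the scalar case, suppose that $\E Y_1=0$, $\|Y_1\|_2\le M$, $\|D_1\|_2\le M$ and $N\tau^2\ge1/M$. Let $m\ge2$ and $r$ be integers with $mr\le n$. Let $u$ be a shape statistic on $\R^r$ with $|u|\le M$ and $\varrho(u)\ge1/M$. There are $c,\eta_0>0$, depending only on $M$, such that for $\eta\le\eta_0$,
$$\HH(P,\cM_n)\ge c\,r\eps^2,\qquad \HH(P,\cS_n)\ge\frac{c\sqrt r}{N(1+\tau)} .$$
Along any sequence with $M,m$ fixed and $N\tau^2\to\infty$,
$$\HH(P,\cM_n)\ge(1-o(1))\,\frac{\varrho(u)^2}{2\sqrt2\,v(u)}\,\sqrt{m(m-1)}\;r\eps^2 .$$
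\end{prop}

\subsection{Decompositions of the equilibrium}

A deterministic translation does not affect Theorem \ref{t:main}, so assume $\E\xi_1=0$. Define
\begin{equation}\label{eq:path}
dY_{is}=-2\hat a^N(s)Y_{is}\,ds+dW_{is},\quad Y_{i0}=\xi_i,\qquad D_{is}=\int_0^s2\hat a^N(s')Y_{is'}\,ds' .
\end{equation}
Then $Y_i+\frac1N\sum_jD_j+\nu\tilde W$ solves \eqref{eq:nash}. For $\nu>0$ this represents $P^{N,n}$ as a path array with $\tau=\nu$ and with $\|D_1\|_q$ bounded in $N$.

At the fixed time $t$ there is a family of representations, and this freedom will give the sharp constant. Let
$$g_N(s)=\exp\Big(-2\int_s^t\hat a^N\Big),\qquad \gamma_N=g_N(0)\in(0,1),\qquad \sigma_N^2=\int_0^tg_N^2\in(0,t).$$
The limits $\gamma\in(0,1)$ and $\sigma^2\in(0,t)$ are given by the same formulas with $a$ in place of $\hat a^N$. Let $Z_i$ be i.i.d.\ standard normal variables, independent of the $\xi_i$.

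\begin{lemma}\label{l:rep}
Let $\kappa\in\R$ be such that
$$\tau^2:=\nu^2t+\frac{t-(1+\kappa)^2\sigma_N^2}{N}>0 .$$
Then $P_t^{N,n}$ is the law of the scalar array \eqref{eq:array} with
$$Y_i=\gamma_N\xi_i+\sigma_NZ_i,\qquad D_i=(1-\gamma_N)\xi_i+\kappa\sigma_NZ_i .$$
\end{lemma}

\begin{proof}
With bars denoting averages over the $N$ players,
$$\hat X^{(N)}_{it}=\gamma_N\xi_i+(1-\gamma_N)\bar\xi+\int_0^tg_N\,dW_i+\int_0^t(1-g_N)\,d\bar W+\nu\tilde W_t .$$
The last three terms form a centered Gaussian vector, independent of the initial states, with covariance $\sigma_N^2\delta_{ij}+(t-\sigma_N^2)/N+\nu^2t$. The vector $\sigma_NZ_i+\kappa\sigma_N\bar Z+\tau G$ has the same covariance.
\end{proof}

The choice $\kappa=0$ is always allowed. It gives
\begin{equation}\label{eq:eta}
\tau^2\asymp\nu^2+\frac1N,\qquad \eta\asymp\frac n{N(1+N\nu^2)} .
\end{equation}
In particular, $N\tau^2$ is bounded away from zero and $\eta$ is bounded.

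The limit variable $Y=\gamma\xi+\sigma Z$ has density $f_t$. Put
$$\ell=-f_t'/f_t,\qquad \lambda=\frac{1-\gamma}{\gamma},\qquad h(y)=\lambda\Big(y-\frac{\ell(y)}{I(f_t)}\Big).$$

\begin{lemma}\label{l:fisher}
We have $\E h(Y)=\E[h(Y)\ell(Y)]=0$ and $\E h(Y)^2=\Delta_t$. If $m_0$ is not Gaussian, then $\Delta_t>0$. Moreover, there is a bounded sequence $\kappa_N$ for which the variables of Lemma \ref{l:rep} satisfy $\|\E[D_1|Y_1]\|_2^2\to\Delta_t$.
\end{lemma}

\begin{proof}
Differentiating the Gaussian convolution gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
\E[\sigma Z|Y]=\sigma^2\ell(Y),\qquad\text{and so}\qquad \E[(1-\gamma)\xi\,|\,Y]=\lambda\big(Y-\sigma^2\ell(Y)\big).
\end{equation}
Thus $\E\ell(Y)=0$ and $\E[Y\ell(Y)]=1$. The two orthogonality relations follow, as does $\E h(Y)^2=\lambda^2(\Var(f_t)-1/I(f_t))$. This equals \eqref{eq:Delta} by the formula for $a$. If it vanishes, then $\ell$ is linear, so $Y$ is Gaussian. Dividing characteristic functions shows that $\xi$ is then Gaussian.

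By \eqref{eq:tweedie}, the choice $\kappa=\lambda\big(1-1/(\sigma^2I(f_t))\big)$ gives $\E[(1-\gamma)\xi+\kappa\sigma Z\,|\,Y]=h(Y)$. Define $\kappa_N$ in the same way from $(\gamma_N,\sigma_N)$. It remains to check that the Fisher information is continuous in these parameters. By scaling it suffices to consider the density $p_s$ of $\xi+sZ$. For $s$ near $s_0>0$, the Cauchy--Schwarz inequality and a comparison of Gaussian kernels give $(p_s')^2/p_s\le Cp_{2s_0}$. Dominated convergence applies.
\end{proof}

\subsection{Shape statistics}

\begin{lemma}\label{l:shape}
Suppose that $m_0$ is not Gaussian, and take $\kappa=0$ in Lemma \ref{l:rep}.
\begin{enumerate}
\item There are uniformly bounded shape statistics $u_N$ on $\R^3$ with $\lim_N\varrho(u_N)>0$.
\item For every $\delta>0$ there are uniformly bounded shape statistics $u_{N,r}$ on $\R^r$ such that, as $\min(N,r)\to\infty$, the numbers $\varrho(u_{N,r})$ and $v(u_{N,r})$ have positive limits $\varrho$ and $v$ with $\varrho^2/v\ge\Delta_t-\delta$.
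\end{enumerate}
\end{lemma}

\begin{proof}
1. The argument is that of Kagan, Linnik and Rao \cite{KLR73}. First use the limit parameters $(\gamma,\sigma)$. Suppose that
\begin{equation}\label{eq:klr}
\E\Big[(\xi_1+\xi_2+\xi_3)\exp\Big(\frac{\mathrm i}{\gamma}\sum_{j=1}^3s_jY_j\Big)\Big]=0\qquad\text{whenever }s_1+s_2+s_3=0 .
\end{equation}
Let $\Lambda$ be the logarithmic derivative of the characteristic function of $\xi_1$ near zero. Then $\Lambda(s_1)+\Lambda(s_2)+\Lambda(-s_1-s_2)=0$ for small $s_1,s_2$. Being continuous, $\Lambda$ is linear near zero. Hence $\xi_1$ has all the moments of a Gaussian law and is Gaussian, a contradiction.

So the expectation in \eqref{eq:klr} is nonzero for some $(s_j)$ with sum zero. Take the real or imaginary part of the exponential, with the appropriate sign, and center it under the parameters $(\gamma_N,\sigma_N)$. Dominated convergence gives the claim.

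2. A dense linear subspace meets a closed hyperplane through the origin in a dense subset of that hyperplane. By Lemma \ref{l:fisher}, we can therefore choose $\varphi\in C_c^\infty(\R)$ arbitrarily close to $h$ in $L^2(f_t)$ with
$$\E\varphi'(Y)=\E[\varphi(Y)\ell(Y)]=0 .$$
Let $Y_i=\gamma_N\xi_i+\sigma_NZ_i$ and $\bar Y=r^{-1}\sum_{i\le r}Y_i$. The statistic
$$\Phi=\frac1{\sqrt r}\sum_{i=1}^r\big(\varphi(Y_i-\bar Y)-\E\varphi(Y_1)\big)$$
is a shift-invariant function of $(Y_1,\dots,Y_r)$. By Taylor's formula,
$$\Phi=\frac1{\sqrt r}\sum_{i=1}^r\big(\varphi(Y_i)-\E\varphi(Y_1)\big)-\sqrt r\,\bar Y\cdot\frac1r\sum_{i=1}^r\varphi'(Y_i)+O(\sqrt r\,\bar Y^2).$$
The last two terms tend to zero in probability, because $\E\varphi'(Y_1)\to0$. By Lyapunov's central limit theorem, $(\Phi,r^{-1/2}\sum_{i\le r}D_i)$ converges in law to a centered Gaussian pair. The first component has variance $\Var\varphi(Y)$. By \eqref{eq:tweedie} and the orthogonality of $\varphi$ to $\ell$, the covariance is $\E[\varphi(Y)h(Y)]$. Both numbers are as close to $\Delta_t$ as we wish.

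Obtain $u_{N,r}$ by clipping $\Phi$ to $[-L,L]$ and centering. Since $r^{-1/2}\sum_{i\le r}D_i$ is bounded in $L^2$, the numbers $\varrho(u_{N,r})$ and $v(u_{N,r})$ converge to their Gaussian counterparts. These are close to $\Delta_t$ when $L$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\emph{Part 1.} Use Lemma \ref{l:rep} with $\kappa=0$. If $m_0$ is Gaussian, then $(X_i)$ is an exchangeable Gaussian vector with off-diagonal covariance $(1-\gamma_N^2)\Var(\xi_1)/N+\tau^2>0$. Its law is therefore in $\cS_n\subset\cM_n$.

Conversely, suppose that $X_1,\dots,X_4$ are i.i.d.\ given a random measure $\mu$, possibly on an enlarged space. The variables $X_1-X_2=Y_1-Y_2$ and $X_3-X_4=Y_3-Y_4$ are independent. So, for bounded measurable $w$,
$$\Var\big(\E[w(X_1-X_2)\,|\,\mu]\big)=\Cov\big(w(X_1-X_2),w(X_3-X_4)\big)=0 .$$
Thus $X_1-X_2$ is independent of $\mu$. Since it is also conditionally independent of $X_3$ given $\mu$, it is independent of $X_3$.

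The Darmois--Skitovich theorem \cite[Chapter 3]{KLR73} states that if two linear forms in finitely many independent variables are independent, then each variable with a nonzero coefficient in both is Gaussian. The coefficients of $\xi_1$ in $X_1-X_2$ and $X_3$ are $\gamma_N$ and $(1-\gamma_N)/N$. Hence $m_0$ is Gaussian.

\medskip
\emph{Part 2.} Take $\kappa=0$. The upper bound follows from Proposition \ref{p:upper} and \eqref{eq:eta}.

By Lemma \ref{l:shape}, there are $M$ and $r_0$ such that, for large $N$, Proposition \ref{p:lower} applies with $m=2$ whenever $2r\le n$ and either $r=3$ or $r\ge r_0$. Take $r=\lfloor n/2\rfloor$ if this is at least $r_0$, and $r=3$ otherwise. Then $r\ge cn$, so the distance is at least $c'\eta$ when $\eta\le\eta_0$.

If $\eta>\eta_0$, keep only the first $n'=\lfloor\eta_0N^2\tau^2\rfloor$ players. This does not increase the distance. For large $N$ we have $n'\ge6$ and $n'\eps^2\ge\eta_0/2$. The distance is then bounded below by a positive constant, which suffices because $\eta$ is bounded.

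Finitely many pairs $(n,N)$ remain. The set $\cM_n$ is weakly closed, since tightness of the one-dimensional marginals implies tightness of the mixing measures. So the distance is positive by Part 1. It is continuous in $\nu\in[0,1]$, since only the positive number $\tau$ depends on $\nu$. Compactness completes the proof.

\medskip
\emph{Part 3.} Since $N\nu^2\to\infty$, every bounded choice of $\kappa$ is eventually allowed in Lemma \ref{l:rep}. It gives $\tau^2\sim\nu^2t$ and $\eta\sim n/(N^2\nu^2t)\to0$. With $\kappa=\kappa_N$ from Lemma \ref{l:fisher}, Proposition \ref{p:upper} gives the upper bound. With $\kappa=0$, $r=\lfloor n/m\rfloor$ and the statistics of Lemma \ref{l:shape}(2), Proposition \ref{p:lower} gives
$$\liminf\frac{\HH(P^{N,n}_t,\cM_n)}{\eta}\ge\frac{\Delta_t-\delta}{2\sqrt2}\sqrt{\frac{m-1}m}.$$
Let $m\to\infty$ and $\delta\to0$.

\medskip
\emph{Part 4.} Evaluation at time $t$ maps each class on path space into the corresponding class on $\R^n$, and does not increase $\HH$. It suffices to prove the upper bounds for $P^{N,n}$ and the lower bounds for $P_t^{N,n}$. The upper bounds follow from \eqref{eq:path} and Proposition \ref{p:upper}. The lower bound for $\cM_n$ is Part 2. For $\cS_n$ and large $N$, apply Proposition \ref{p:lower} with the same $r$ as in Part 2, noting that $\tau\le C$ and $\eta\le C/N$. For the remaining $N$, use $\cS_n\subset\cM_n$. \qed

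\section{Proposition \ref{p:upper}: Construction of the mixture}\label{s:upper}

Adding an independent common shift preserves $\cS_n$ and $\cM_n$ and does not increase $\HH$. We may therefore remove $N^{-1}\sum_{j>n}D_j$ from \eqref{eq:array} and work with
$$X_i=Y_i+\tau(G+\eps S),\qquad S=\sum_{i=1}^nD_i,\qquad \Sigma=\frac S{\sqrt n}.$$
The law of $(Y_i+\tau G)_{i\le n}$ belongs to $\cS_n$. Applying Lemma \ref{l:hell}(3) conditionally on $(Y_i,D_i)_{i\le n}$ gives $\HH(P,\cS_n)^2\le\eps^2\E|S|^2/4\le M^2\eta/4$.

For the other claims we may assume that $\eta$ is smaller than a constant depending on $M,q$, since $\HH\le\sqrt2$. The Marcinkiewicz--Zygmund inequality in Hilbert space gives $\|\Sigma\|_q\le C$.

\subsection{A density of product form}

Let $\zeta_i=\langle G,D_i\rangle$, which means $GD_i$ in the scalar case and $\int_0^T\dot D_i\,dG$ in the path case. Let $\mathcal G$ be the $\sigma$-field generated by $(Y_1,\dots,Y_n,G)$. By the Cameron--Martin formula, the density of the law of $(Y_1,\dots,Y_n,G+\eps S)$ with respect to that of $(Y_1,\dots,Y_n,G)$ is
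$$F=\E\Big[e^{\eps\sum_i\zeta_i-\eta|\Sigma|^2/2}\,\Big|\,\mathcal G\Big].$$
Define
$$R=\prod_{i=1}^ne^{\eps\zeta_i}\mathbf 1_{\{|\eps\zeta_i|\le1\}},\qquad F_0=\E\big[Re^{-\eta|\Sigma|^2/2}\,\big|\,\mathcal G\big],\qquad F_1=\E[R\,|\,\mathcal G].$$
By independence, $F_1=\prod_{i\le n}w(Y_i,G)$ for one bounded function $w\ge0$. Under the probability with density $F_1/\E F_1$, the variables $Y_i+\tau G$ are therefore i.i.d.\ given $G$. Their law is our element of $\cM_n$. By Lemma \ref{l:hell}(1), it suffices to estimate $\|\sqrt F-\vartheta\sqrt{F_1}\|_2$ for a constant $\vartheta>0$ of our choice.

We first compare $F$ with $F_0$. Since $F_0\le F$,
\begin{equation}\label{eq:cut}
\big\|\sqrt F-\sqrt{F_0}\big\|_2^2\le\E[F-F_0]\le n\,\mathbb P\big(\eps|\langle G+\eps S,D_1\rangle|>1\big)\le Cn\eps^4=\frac{C\eta^2}n .
\end{equation}
For the last inequality, write $\langle G+\eps S,D_1\rangle=\zeta_1+\eps\langle S-D_1,D_1\rangle+\eps|D_1|^2$. The first two terms have bounded fourth moments by independence, and $\mathbb P(\eps^2|D_1|^2>1/2)\le C\eps^4$.

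Next we bound the moments of $R$. For each $p\ge1$ there is $C_p$ such that
$$e^{px}\mathbf 1_{\{|x|\le1\}}\le1+px+C_px^2\qquad\text{for all }x\in\R .$$
Let $\lambda_j$ be the eigenvalues of the covariance of $D_1$, and $G_j$ the standard normal coordinates of $G$ in a corresponding orthonormal basis. Then $\E[\zeta_1|G]=0$ and $\E[\zeta_1^2|G]=\sum_j\lambda_jG_j^2$, with $\sum_j\lambda_j\le M^2$. Conditional independence and Jensen's inequality yield
\begin{equation}\label{eq:R}
\E R^p\le\E\exp\Big(C_p\eta\sum_j\lambda_jG_j^2\Big)\le\E\exp\big(C_p\eta M^2G_1^2\big)\le2
\end{equation}
for small $\eta$. Fix $p$ large in terms of $q$. Since $q>4$, H\"older's inequality shows that $R|\Sigma|^4$ is bounded in $L^{1+\delta}$ for some $\delta>0$.

Put $\Xi=(\sqrt{F_1}-\sqrt{F_0})/\eta$. The triangle inequality for conditional $L^2$ norms gives
\begin{equation}\label{eq:Xi}
\Xi^2\le\eta^{-2}\,\E\big[R(1-e^{-\eta|\Sigma|^2/4})^2\,\big|\,\mathcal G\big]\le\frac1{16}\E\big[R|\Sigma|^4\,\big|\,\mathcal G\big].
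\end{equation}
Thus $\Xi$ is bounded in $L^{2+2\delta}$. Together with \eqref{eq:cut}, this proves $\HH(P,\cM_n)\le C\eta$.

\subsection{The leading constant}

Consider the scalar case with $n\to\infty$ and $\eta\to0$. Both $\E(\eps\sum_i\zeta_i)^2$ and $\mathbb P(\max_i|\eps\zeta_i|>1)$ are at most $M^2\eta$, so $R\to1$ in probability. The moment bounds above give uniform integrability. Hence, in $L^1$,
$$F_0\to1,\qquad F_1\to1,\qquad \frac{F_1-F_0}\eta-\frac12\E[\Sigma^2|\mathcal G]\to0 .$$
It follows that $\Xi-\frac14\E[\Sigma^2|\mathcal G]\to0$ in probability. By \eqref{eq:Xi} and $\|\Sigma\|_q\le C$, the convergence also holds in $L^2$.

Choose $\vartheta=1-\eta\,\E\Sigma^2/4$. Using \eqref{eq:cut} and $\sqrt{F_1}\to1$ in $L^2$, we obtain
$$\frac1\eta\big\|\vartheta\sqrt{F_1}-\sqrt F\big\|_2=\frac14\big\|\E[\Sigma^2|\mathcal G]-\E\Sigma^2\big\|_2+o(1).$$
With the centered i.i.d.\ variables $h_i=\E[D_i|Y_i]$,
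$$\E[\Sigma^2|\mathcal G]-\E\Sigma^2=\frac1n\sum_{i\ne j}h_ih_j+\frac1n\sum_i\big(\E[D_i^2|Y_i]-\E D_i^2\big).$$
The first term has $L^2$ norm at most $\sqrt2\,\E h_1^2$, and the second has norm $O(n^{-1/2})$. Lemma \ref{l:hell}(1) completes the proof. \qed

\section{Proposition \ref{p:lower}: Negatively correlated blocks}\label{s:lower}

Constants $C$ in this section depend only on $M$. Let $J_1,\dots,J_m$ be disjoint subsets of $\{1,\dots,n\}$ of size $r$, and let $\bar X_j$ be the average of the $X_i$ over $J_j$. Fix $L\ge1$ and put
$$s=\tau+r^{-1/2},\qquad \psi(x)=Ls\tanh\frac{x}{Ls}.$$
Then $|\psi|\le Ls$, $0<\psi'\le1$, $\psi'(x)\ge1-x^2/(Ls)^2$ and $|\psi''|\le1/s$. Define the following bounded functions of the block $J_j$, where the centering constant is computed under $P$:
$$U_j=u\big((X_i)_{i\in J_j}\big),\qquad V_j=\psi(\bar X_j)-\E\psi(\bar X_j).$$

\subsection{Three covariances}

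By shift invariance, $U_j=u((Y_i)_{i\in J_j})$. So the $U_j$ are centered and i.i.d., and
\begin{equation}\label{eq:UU}
\E[U_1U_2]=0 .
\end{equation}

Write $\bar X_2=X'+S_1/N$, where $S_1=\sum_{i\in J_1}D_i$. The variable $X'$ is independent of $(U_1,S_1)$, and $\|X'\|_2\le Cs$. Taylor's formula gives
$$\E[U_1V_2]\ge\frac{\E[U_1S_1]}N\,\E\psi'(X')-\frac{Cr}{sN^2}.$$
Now $\E\psi'(X')\ge1-CL^{-2}$, $\varrho(u)\le M^2$ and $\sqrt r/(sN)\le\sqrt\eta$. Therefore
\begin{equation}\label{eq:UV}
\E[U_1V_2]\ge\frac{\sqrt r}N\,\varrho',\qquad \varrho':=\varrho(u)-C\big(L^{-2}+\sqrt\eta\big).
\end{equation}
For $L$ large and $\eta_0$ small, $\varrho'\ge1/(2M)$.

Finally, resampling $G$ changes $V_j$ by at most $\sqrt2\,\tau$ in $L^2$. Resampling $(Y_i,D_i)$ changes it by at most $C/r$ if $i\in J_j$, and by at most $C/N$ otherwise. Lemma \ref{l:ES} gives
\begin{equation}\label{eq:VV}
\E[V_1V_2]\le\tau^2+\frac CN=:\tau_1^2 .
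\end{equation}
Our assumption on $N\tau^2$ implies $\tau_1^2\le C\tau^2$.

\subsection{The lower bounds}

Let $Q\in\cS_n$. Under $Q$, the statistic $U_1$ depends only on the i.i.d.\ components of the first block, so it is independent of $V_2$. Since $\E_PU_1=0$, Lemma \ref{l:hell}(2) gives
$$\E_P[U_1V_2]\le|\E_QU_1|\,|\E_QV_2|+CLs\,\HH(P,Q)\le CLs\,\HH(P,Q).$$
With \eqref{eq:UV} and $s\le1+\tau$, this proves the bound for $\cS_n$.

For $\cM_n$, put
$$\theta=\frac{\sqrt r\,\varrho'}{N\tau_1^2},\qquad A_j=U_j-\theta V_j,\qquad \Psi=\sum_{j\ne l}A_jA_l .$$
By \eqref{eq:UU}--\eqref{eq:VV} and symmetry,
\begin{equation}\label{eq:AA}
\E_P[A_1A_2]\le-\frac{r\varrho'^2}{N^2\tau_1^2},\qquad \sup|\theta V_j|\le CL\Big(\sqrt\eta+\frac1{N\tau^2}\Big).
\end{equation}
Each $A_j$ is the same function $A$ of its block. Hence, for $Q=\int\mu^{\otimes n}\pi(d\mu)$,
$$\E_Q[A_1A_2]=\int\Big(\int A\,d\mu^{\otimes r}\Big)^2\pi(d\mu)\ge0 .$$
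Lemma \ref{l:hell}(2) now yields
\begin{equation}\label{eq:test}
m(m-1)\frac{r\varrho'^2}{N^2\tau_1^2}\le\HH(P,Q)\Big(2\|\Psi\|_{L^2(P)}+\sup|\Psi|\;\HH(P,Q)\Big).
\end{equation}
If we use only two blocks and fix $L$ in terms of $M$, then $\Psi$ is bounded by a constant. This proves $\HH(P,\cM_n)\ge cr\eps^2$.

Suppose finally that $N\tau^2\to\infty$ with $M,m,L$ fixed. Then $\eta\to0$ and $\tau_1/\tau\to1$. By \eqref{eq:AA}, $\Psi$ is bounded and $\Psi-\sum_{j\ne l}U_jU_l\to0$ uniformly. Thus
$$\|\Psi\|_{L^2(P)}=\sqrt{2m(m-1)}\,v(u)+o(1),$$
where $v(u)\ge\varrho(u)^2/M^2\ge M^{-4}$. The claimed lower bound is $O(\eta)$, so we need only consider $Q$ with $\HH(P,Q)\le\sqrt\eta$. For these, \eqref{eq:test} gives
$$\HH(P,Q)\ge(1-o(1))\,\frac{(\varrho(u)-CL^{-2})^2}{2\sqrt2\,v(u)}\sqrt{m(m-1)}\;r\eps^2 .$$
Letting $L\to\infty$ completes the proof. \qed

\section{Nonlinear interactions}\label{s:nonlinear}

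\subsection{Proof of Theorem \ref{t:general}}

The process $\Theta_s=\Theta(\frac1N\sum_j\phi(X_{js}))$ is bounded. By Girsanov's theorem, there is an equivalent probability $\mathbb Q$ under which $B=\tilde W+\int_0^\cdot\Theta_s\,ds$ is a sequence of independent Brownian motions, independent of the i.i.d.\ pairs $(X_{i0},W_i)$, and
$$F:=\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\int_0^T\Theta_s\cdot dB_s-\frac12\int_0^T|\Theta_s|^2ds\Big).$$
All expectations below are under $\mathbb Q$. In terms of $B$, the equations \eqref{eq:general} are decoupled and have Lipschitz coefficients. So $X_i$ is a nonanticipative function of $(X_{i0},W_i,B)$, the same for every $i$. In particular $\bar\phi_s=\E[\phi(X_{1s})|B]$ has a progressively measurable version. Write $\frac1N\sum_j\phi(X_{js})=z_s+e_s$, where
$$z_s=\frac nN\bar\phi_s+\frac1N\sum_{j>n}\phi(X_{js}),\qquad e_s=\frac1N\sum_{i\le n}\big(\phi(X_{is})-\bar\phi_s\big).$$
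Both processes are bounded. Given $B$, the summands of $e_s$ are independent and centered, so $\|e_s\|_8\le C\sqrt n/N$.

Let $\Lambda_s=\Theta'(z_s)e_s$. Then $\Theta_s=\Theta(z_s)+\Lambda_s+R_s$ with $|R_s|\le C|e_s|^2$. Define
$$F_1=\exp\Big(\int_0^T\big(\Theta(z_s)+\Lambda_s\big)\cdot dB_s-\int_0^T\Big(\frac12|\Theta(z_s)|^2+\Theta(z_s)\cdot\Lambda_s\Big)ds\Big).$$
Let $\omega_0=(B,(X_{j0},W_j)_{j>n})$. The processes $z$ and $\bar\phi$ are functions of $\omega_0$, and the exponent is affine in $e$. Hence
$$F_1=w_0(\omega_0)\prod_{i=1}^nw(X_{i0},W_i,\omega_0)$$
for measurable functions $w_0,w\ge0$. Under the probability with density $F_1/\E F_1$, the paths $X_1,\dots,X_n$ are therefore i.i.d.\ given $\omega_0$.

The integrands in $F$ and $F_1$ are bounded, so $\|F\|_2+\|F_1\|_2\le C$. Moreover,
$$\log\frac F{F_1}=\int_0^TR_s\cdot dB_s-\int_0^T\Big(\Theta(z_s)\cdot R_s+\frac12|\Lambda_s+R_s|^2\Big)ds .$$
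Both integrands are bounded by $C|e_s|^2$. The Burkholder--Davis--Gundy inequality gives $\|\log(F/F_1)\|_4\le Cn/N^2$. Since
$$\big|\sqrt F-\sqrt{F_1}\big|\le\tfrac12\big(\sqrt F+\sqrt{F_1}\big)\,|\log(F/F_1)|,$$
H\"older's inequality gives $\|\sqrt F-\sqrt{F_1}\|_2\le Cn/N^2$. We conclude by Lemma \ref{l:hell}(1). \qed

\subsection{Proof of Theorem \ref{t:rigid}}

If $K(x)=k_0+k_1x$, let $dY_i=(k_0+k_1Y_i)dt+dW_i$ with $Y_{i0}=\xi_i$, and $D_i=-k_1\int_0^\cdot Y_{is}\,ds$. Then $X_i=Y_i+\frac1N\sum_jD_j+\tilde W$. Move the deterministic path $\E D_1$ into $Y_i$ and apply Proposition \ref{p:upper}.

Suppose that $K$ is not affine. There are bounded measurable $u,\varphi$, both centered under $m_0$, with
$$\varrho:=\E\big[u(\xi_1)\varphi(\xi_2)K(\xi_2-\xi_1)\big]>0 .$$
Otherwise the doubly centered part of $K(x-y)$ in $L^2(m_0^{\otimes2})$ would vanish. Then $K(x-y)=K_1(x)+K_2(y)$ almost everywhere, with $K_1,K_2$ Lipschitz. By the support assumption this would hold everywhere, which forces $K$ to be affine.

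Take disjoint blocks $J_1,J_2$ of size $r=\lfloor N/2\rfloor\ge2$, with $1\in J_1$, and a time $s\in(0,T]$. For $i\in J_j$, put $w_i=\varphi(\xi_i)-r^{-1}\sum_{l\in J_j}\varphi(\xi_l)$. Define
$$U_j=\frac1{\sqrt r}\sum_{i\in J_j}u(\xi_i),\qquad V_j^0=\frac1{\sqrt r}\sum_{i\in J_j}w_i(X_{is}-\xi_i),\qquad V_j=V_j^0-\E V_j^0 .$$
These are functions of the trajectories in $J_j$. The weights sum to zero on each block, so subtracting $\tilde W$ from every path does not change them. We may thus compute their moments in the system with $\tilde W=0$.

Let $X^{(l)}$ be the solution after $(\xi_l,W_l)$ is replaced by an independent copy $(\xi_l',W_l')$, and let $d_l=|\xi_l-\xi'_l|+\sup|W_l-W'_l|$. Gronwall's inequality, applied first to the sum of the differences and then to each one, gives for $v\le T$
\begin{equation}\label{eq:sens}
\sum_i|X_{iv}-X_{iv}^{(l)}|\le Cd_l,\qquad |X_{iv}-X^{(l)}_{iv}|\le\frac{Cv\,d_l}N\quad(i\ne l).
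\end{equation}
Also $\|X_{iv}-\xi_i\|_4\le C\sqrt v$. Resampling changes at most one weight by $O(1)$ and the others by $O(1/r)$. It therefore changes $U_j$ and $V_j$ by at most $Cr^{-1/2}$ in $L^4$. By Lemma \ref{l:ES}, $\|U_j\|_4+\|V_j\|_4\le C$, uniformly in $N$.

Fix $i\in J_2$. Since $u(\xi_1)$ is centered and independent of $(w_i,\xi_i,X^{(1)})$, symmetry gives
$$\E[U_1V_2]=r\,\E\big[u(\xi_1)\,w_i\,(X_{is}-X_{is}^{(1)})\big].$$
In the difference of the equations for $X_i$ and $X_i^{(1)}$, separate the term $j=1$ and apply \eqref{eq:sens} to the other terms. This gives
$$N(X_{is}-X^{(1)}_{is})=s\big(K(\xi_i-\xi_1)-K(\xi_i-\xi_1')\big)+O(s^{3/2})\quad\text{in }L^1,$$
uniformly in $N$. Consequently,
$$\E[U_1V_2]=\frac rN\Big(s\Big(1-\frac1r\Big)\varrho+O(s^{3/2})\Big)\ge c>0$$
for a small fixed $s$. As $\E[U_1U_2]=0$, the variables $A_j=U_j-\theta V_j$ satisfy
$$\E[A_1A_2]\le-2c\theta+C\theta^2=:-c'<0$$
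for a small fixed $\theta>0$. Their fourth moments are bounded. So we can clip them to $[-L,L]$, with $L$ independent of $N$, and keep the expectation of the product below $-c'/2$. This expectation is nonnegative under every law in $\cM_N$. Lemma \ref{l:hell}(2) gives $\HH(P_K^N,\cM_N)\ge c'/(4L^2)$. \qed

\section{Further remarks}\label{s:remark}

The order $n/N^2$ in Theorem \ref{t:general} cannot be improved for $n\ge6$. Let the $\xi_i$ be independent symmetric signs, stored in a second coordinate that does not move. Let the first coordinate be $\xi_i+W_{it}+t\bar\xi+\tilde W_t$. This system has the form \eqref{eq:general}. At a fixed time $t>0$ it is a scalar array with $Y_i=\xi_i+W_{it}$ and $D_i=t\xi_i$. The proof of Lemma \ref{l:shape} applies with $\lambda=t$, and Proposition \ref{p:lower} gives the lower bound for large $N$.

Theorem \ref{t:main} does not determine the leading constant when $n$ or $N\nu^2$ stays bounded, nor the exact order for $n=4,5$. The restriction $n\ge6$ comes from using two blocks of three players. Blocks of two do not suffice in our argument: if $m_0$ is symmetric, then $\varrho(u)=0$ for every shape statistic on $\R^2$.

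\section{Appendix}

Throughout the paper we use the standard fact that $\HH$ does not increase under measurable maps or Markov kernels.

\begin{lemma}\label{l:hell}
Let $P$ be a probability measure.
\begin{enumerate}
\item If $Q$ is a nonzero finite measure, $\bar Q$ is its normalization and $d=\HH(P,Q)$, then $\HH(P,\bar Q)^2\le d^2\big(1+\min(d^2,1)\big)$.
\item If $Q$ is a probability measure, $d=\HH(P,Q)$ and $\Psi$ is bounded, then
$$|\E_Q\Psi-\E_P\Psi|\le\min\Big\{2d\sup|\Psi|,\ 2d\,\|\Psi\|_{L^2(P)}+d^2\sup|\Psi|\Big\}.$$
\item For $G$ as in \eqref{eq:array} and a deterministic $x$ in $\R$, or in the Cameron--Martin space, $\HH(\mathcal L(G+x),\mathcal L(G))^2\le|x|^2/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We may assume $d<1$. Let $A=\int\sqrt{dP\,d\bar Q}$. Minimizing over multiples of $\bar Q$ gives $d^2\ge1-A^2$. Thus $\HH(P,\bar Q)^2=2-2A\le2-2\sqrt{1-d^2}\le d^2+d^4$.

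2. For densities $p_0,p_1$ of $P,Q$, write $p_1-p_0$ both as $(\sqrt{p_1}-\sqrt{p_0})(\sqrt{p_1}+\sqrt{p_0})$ and as $2\sqrt{p_0}(\sqrt{p_1}-\sqrt{p_0})+(\sqrt{p_1}-\sqrt{p_0})^2$. Apply the Cauchy--Schwarz inequality.

3. By the Cameron--Martin formula, the left side equals $2(1-e^{-|x|^2/8})$.
\end{proof}

The last lemma collects two standard variants of the Efron--Stein inequality.

\begin{lemma}\label{l:ES}
Let $V,V'$ be square-integrable functions of finitely many independent variables. Let the superscript $(l)$ indicate that the $l$-th variable is replaced by an independent copy. Then
$$|\Cov(V,V')|\le\frac12\sum_l\|V-V^{(l)}\|_2\,\|V'-V'^{(l)}\|_2,\qquad \|V-\E V\|_4^2\le C\sum_l\|V-V^{(l)}\|_4^2,$$
where $C$ is universal.
\end{lemma}

\begin{proof}
Let $\E_l$ integrate out the $l$-th variable. The $l$-th increment of the Doob martingale of $V$ is a conditional expectation of $V-\E_lV$. Moreover,
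$$\|V-\E_lV\|_2=2^{-1/2}\|V-V^{(l)}\|_2,\qquad \|V-\E_lV\|_4\le\|V-V^{(l)}\|_4 .$$
The first inequality follows from the orthogonality of martingale increments. The second follows from the inequalities of Burkholder and Minkowski.
\end{proof}

\end{document}
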